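\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Nonlinear functions of Markov-Krein transforms: from free convolution powers to generalized gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear changes of variable for the Markov-Krein transform on the positive half-line. If $X$ is a Markov-Krein transform with parameter $c$ and $q\ge1$, then $X^q$ is one with parameter $c/q$, and $c/q$ is optimal. The same holds, with $q$ replaced by the degree $1+\lim_{x\to\infty}xg'(x)$, for $Xe^{g(X)}$ whenever $g'$ is a Stieltjes function and the degree is finite. For measures with compact support in $(0,\infty)$, the resulting power interpolates between the push-forward by $x^q$ and the free multiplicative convolution power. We deduce that all the maps $xe^{g(x)}$, of finite degree or not, preserve generalized gamma convolutions; the case $x^q$ is Bondesson's power conjecture. Finally, we determine all $C^1$ vector fields on $(0,\infty)$, with flow defined for all positive times, whose flow preserves generalized gamma convolutions.
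\end{abstract}

\section{Introduction}

Let $\mathbf A$ be a self-adjoint matrix of size $N$ with spectral measure $\mu$, and let $\mathbf v$ be a uniform real ($\beta=1$), complex ($\beta=2$) or quaternionic ($\beta=4$) unit vector. The rank one HCIZ integral is the moment generating function of $X=\mathbf v^*\mathbf A\mathbf v$. The law of $X$ depends only on $\mu$ and on $c=N\beta/2$, and is the \emph{Markov-Krein transform} (MKT) $\M_c\mu$. For any $c>0$ and any probability measure $\mu$ on $[0,\infty)$ with $\int\log(1+a)\,\mu(da)<\infty$, the MKT is characterized by
\begin{equation}\label{MK}
\E\,(1+sX)^{-c}=\exp\Big(-c\int\log(1+sa)\,\mu(da)\Big),\qquad s\ge0 .
\end{equation}
We denote by $\D_c$ the set of these laws, and write $X\in\D_c$ when the law of $X$ is one of them.

Mergny and Potters \cite{MP} found that adding independent MKTs interpolates between the classical and the free convolution, and proposed a multiplicative version. The additive operation was also obtained by Benaych-Georges, Cuenca and Gorin \cite{BCG}, together with a projection that lowers $c$. Elementary operations on the variable $X$ thus become operations of free probability as $c\to\infty$, see Table \ref{tab}. The difficulty is always to show that the result is again the MKT of a \emph{positive} measure. For sums and products, this was recently proved by Mergny \cite{Mergny}.

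\begin{table}[htb]
\centering
\begin{tabular}{|c|c||c|}
\hline
Operation on the MKT & New parameter & Limit $c\to\infty$\\
\hline
$X+Y$ & $c$ & $\mu\boxplus\nu$\\
$XY$ & $c$ & $\mu\boxtimes\nu$\\
$qX$ & $c/q$ & $\mu^{\boxplus q}$\\
$X^q$ & $c/q$ & $\mu^{\boxtimes q}$\\
\hline
\end{tabular}
\caption{Operations on independent MKTs, with $q\ge1$. The last line is established in this paper.}\label{tab}
\end{table}

The first three operations are affine in each variable. This paper is about nonlinear ones, which connect two subjects. The first is the existence of the free powers $\mu^{\boxtimes q}$ for real $q\ge1$, due to Belinschi and Bercovici \cite{BB}. The second is Thorin's class of \emph{generalized gamma convolutions} (GGC), the weak limits of sums of independent gamma variables, which is a standard tool for proving infinite divisibility \cite{Bon92}. It appears when $c\to\infty$ with $X$ fixed instead of $\mu$. Bondesson \cite{Bon15} proved that this class is stable under independent products and under $X\mapsto e^X-1$. He conjectured that it is stable under $X\mapsto X^q$ for $q\ge1$.

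To state our results, recall that a \emph{Stieltjes function} is a function on $(0,\infty)$ of the form
\begin{equation}\label{St}
S(x)=S_\infty+\int_{[0,\infty)}\frac{\lambda(db)}{x+b},\qquad S_\infty\ge0,\quad\lambda\ge0,\quad\int\frac{\lambda(db)}{1+b}<\infty .
\end{equation}
We call $|S|:=\lim_{x\to\infty}xS(x)\in[0,\infty]$ its mass. When it is finite, $S_\infty=0$ and $|S|$ is the total mass $|\lambda|$ of $\lambda$.

\begin{theorem}\label{thm1}
Let $\varphi(x)=xe^{g(x)}$, where $g'$ is a Stieltjes function, and let $d=1+|g'|$.
\begin{enumerate}
\item[(a)] Assume $d<\infty$, and let $c,c'>0$. Then $\varphi(X)\in\D_{c'}$ for every positive $X\in\D_c$ if and only if $c'\le c/d$.
\item[(b)] Whether or not $d$ is finite, $\varphi(X)$ is a GGC for every positive GGC $X$.
\end{enumerate}
\end{theorem}

The basic examples are $\varphi(x)=x^{q_0}\prod_{j\ge1}(x+b_j)^{q_j}$ with $q_0\ge1$ and $q_j,b_j>0$, for which $d=\sum_{j\ge0}q_j$. The next result shows that the appearance of Stieltjes functions is forced.

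\begin{theorem}\label{thm2}
Let $v\in C^1(0,\infty)$. Assume that the solutions of $\dot x=v(x)$ exist in $(0,\infty)$ for all $t\ge0$, and let $\varphi_t$ be the flow. The following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi_t(X)$ is a GGC for every $t>0$ and every positive GGC $X$;
\item[(ii)] $\varphi_t(X)$ is a GGC for every $t>0$ and every gamma variable $X$, of any shape and scale;
\item[(iii)] $v(x)=\alpha+xg(x)$, where $\alpha\ge0$ and $g'$ is a Stieltjes function.
\end{enumerate}
If (iii) holds and $\kappa=|g'|<\infty$, then $\varphi_t(X)\in\D_{ce^{-\kappa t}}$ for every positive $X\in\D_c$.
\end{theorem}

A proof of Bondesson's conjecture, which is the case $\varphi(x)=x^q$ of Theorem \ref{thm1}(b), has been announced by Sj\"odin \cite{Sj}. We have not checked it and do not use it. We claim priority neither for that case nor for the idea of following the Thorin measure as the exponent varies. To our knowledge, the sharp statement at finite $c$, the extension to general $\varphi$ and the classification in Theorem \ref{thm2} are new.

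The proof goes as follows. We deform the identity into $\varphi$ while lowering $c$, and compute the first order variation of $\mu$. Following the tangency criterion of Nagumo and Brezis \cite{Brezis}, it is enough to show that this variation does not point out of the set of probability measures. Against analytic test functions, only finitely supported $\mu$ need a computation. For those, the variation is an average of explicit measures, whose sign is read from the interlacing of the zeros and poles of a rational function.

Section \ref{sec2} collects the facts we need on the MKT. Section \ref{sec3} contains the invariance argument. In Section \ref{sec4} we prove Theorem \ref{thm1} and identify the classical and free limits of the powers. Theorem \ref{thm2} is proved in Section \ref{sec5}.

\section{Review of some results concerning the Markov-Krein transform}\label{sec2}

\subsection{Pick and Stieltjes functions}

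A \emph{Pick function} is a holomorphic function on the upper half-plane $\C^+$ with nonnegative imaginary part. We say that it is Pick \emph{across} an open interval $I$ if it extends holomorphically to $I$ with real values. We use the following classical facts \cite{Don,SSV}.
\begin{itemize}
\item A function $S\ge0$ on $(0,\infty)$ is Stieltjes if and only if $xS(x)$ is Pick across $(0,\infty)$.
\item A family of Stieltjes functions which is bounded at one point is normal on $\C\setminus(-\infty,0]$, and its limit points are Stieltjes functions.
\item A finite pointwise limit on $I$ of functions which are Pick across $I$ is Pick across $I$.
\end{itemize}
Every Stieltjes function $S$ is a locally uniform limit of Stieltjes functions with no constant term, finitely supported $\lambda$, and mass at most $|S|$. To see this, truncate and discretize $\lambda$, and replace $S_\infty$ by $nS_\infty/(x+n)$.

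\subsection{Link with generalized gamma convolutions}

A nonnegative variable $Y$ is a GGC if and only if
\begin{equation}\label{GGC}
-\log\E\,e^{-sY}=ms+\int_{(0,\infty)}\log(1+sa)\,U(da)
\end{equation}
for some $m\ge0$ and some positive measure $U$. In particular the derivative of \eqref{GGC} is a Stieltjes function. The class is closed under weak convergence \cite[Chapter 3]{Bon92}.

The law $\M_c\mu$ is that of $\int a\,D(da)$, where $D$ is a Dirichlet process with parameter $c\mu$. In \eqref{MK}, each of the two laws determines the other \cite{CR,JRY}. The MKT commutes with affine maps. Letting $s\to\infty$ in \eqref{MK} or \eqref{GGC} shows that an MKT or a GGC is almost surely positive unless it is identically zero.

Below, $J$ is always a nondegenerate compact interval of $(0,\infty)$. We write $\PP(J)$ for the probability measures on $J$, and $\D_c(J):=\M_c\PP(J)\subset\PP(J)$. The moment formula of \cite[Section 4.3]{MP} shows that $(c,\mu)\mapsto\M_c\mu$ is weakly continuous on $[0,\infty)\times\PP(J)$, with $\M_0\mu=\mu$.

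We denote by $\gamma_c$ a gamma variable of shape $c$ and scale one, independent of everything else. The next lemma is standard, see \cite{JRY}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $X\in\D_c$ if and only if $\gamma_cX$ is a GGC. Hence $\D_c$ is weakly closed.
\item[(b)] The union of the sets $\D_c(J)$ is weakly dense in $\D_c$.
\item[(c)] $X$ is a GGC if and only if it is a weak limit of variables $X_n\in\D_{c_n}$ with $c_n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Laplace transform of $\gamma_cX$ is $\E(1+sX)^{-c}$, so \eqref{MK} implies \eqref{GGC}. Conversely, this transform is at least a constant times $(1+s)^{-c}$. This forces $m=0$ and $|U|\le c$ in \eqref{GGC}, and we take $c\mu=U+(c-|U|)\delta_0$.

(b) Replace $a$ by $\min(n,\max(a,1/n))$ in $\int a\,D(da)$.

(c) If such $X_n$ exist, the GGCs $\gamma_{c_n}X_n/c_n$ converge to $X$. Conversely, it is enough to treat a finite sum $\sum_j a_j\gamma_{k_j}$ of independent gamma variables. With $k=\sum_jk_j$, it is the limit as $c\to\infty$ of
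\[
\frac{c\sum_ja_j\gamma_{k_j}}{\gamma_{c-k}+\sum_j\gamma_{k_j}}\in\D_c .\qedhere
\]
\end{proof}

\subsection{Contour integral representation}

Fix $x_0$ in the interior of $J$. Using the principal branch, set
\[
k(z,x):=\log\frac{z-x}{z-x_0},\qquad L_\mu(z):=\int k(z,x)\,\mu(dx).
\]
For $\mu\in\PP(J)$, the function $L_\mu$ is holomorphic outside $J$ and vanishes at infinity. By analytic continuation, \eqref{MK} becomes
\begin{equation}\label{MKz}
\int e^{-ck(z,x)}\,\M_c\mu(dx)=e^{-cL_\mu(z)},\qquad z\notin J .
\end{equation}
Analytic test functions are recovered from this kernel by a fractional Cauchy formula.

\begin{lemma}\label{cauchy}
Let $\Omega\subset\C$ be a convex open set containing $J$, and let $\mathcal C\subset\Omega$ be an ellipse around $J$. For $f$ holomorphic on $\Omega$ and $x$ inside $\mathcal C$,
\begin{equation}\label{frac}
f(x)=\frac1{2\pi\ii}\oint_{\mathcal C}e^{-ck(z,x)}f_c(z)\,\frac{dz}{z-x_0},
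\end{equation}
where
\[
f_c(z):=\big(c+(z-x_0)\partial_z\big)\int_0^1f\big(x_0+u(z-x_0)\big)(1-u)^{c-1}du .
\]
The function $f_c$ is bounded on $\mathcal C$, uniformly for $\sup_\Omega|f|\le1$ and $c$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $(c)_n=\Gamma(c+n)/\Gamma(c)$. The map $f\mapsto f_c$ multiplies the $n$-th Taylor coefficient at $x_0$ by $n!/(c)_n$. Since
\[
e^{-ck(z,x)}=\sum_{n\ge0}\frac{(c)_n}{n!}\Big(\frac{x-x_0}{z-x_0}\Big)^n,
\]
formula \eqref{frac} holds for $x$ near $x_0$. By convexity, both sides are holomorphic for $x$ inside $\mathcal C$. The bound follows from Cauchy's estimate.
\end{proof}

\subsection{Dirichlet representation}

For $X$ with law $\M_c\mu$ and $z\notin J$, define the average
\[
\langle h(X)\rangle_z:=e^{cL_\mu(z)}\,\E\big[h(X)e^{-ck(z,X)}\big].
\]
Suppose that $\mu=\sum_{i=1}^np_i\delta_{a_i}$ with $a_1<\dots<a_n$ and all $p_i>0$. Then $X=\sum_iw_ia_i$, where $w$ has the Dirichlet distribution with parameters $(cp_1,\dots,cp_n)$. Put
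\[
G_w(z):=\sum_i\frac{w_i}{z-a_i},\qquad\Sigma_w(z):=z-\frac1{G_w(z)} .
\]
The following identity is a form of the quasi-invariance of Dirichlet distributions \cite{TVY}.

\begin{lemma}\label{tilt}
For real $z>\max J$ and continuous $h$, we have $\langle h(X)\rangle_z=\E\,h(\Sigma_w(z))$.
\end{lemma}

\begin{proof}
Write $w_i=\xi_i/\sum_j\xi_j$, with independent gamma variables $\xi_i$ of shapes $cp_i$. Tilt their law by $\exp(-\sum_i(z-a_i-1)\xi_i)$. Integrating out $\sum_j\xi_j$ shows that this tilts the law of $w$ by $(z-X)^{-c}$. On the other hand, the tilted law of $(\xi_i)$ is the original law of $(\xi_i/(z-a_i))$. The tilted law of $z-X=\sum_iw_i(z-a_i)$ is therefore the original law of $1/G_w(z)$.
\end{proof}

\section{The Markov-Krein transform along a flow}\label{sec3}

\subsection{Definition and notations}

For $0\le\kappa<\infty$, we call a vector field \emph{admissible with rate $\kappa$} if
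\begin{equation}\label{adm}
v(x)=\alpha+\alpha_1x+\int_{[0,\infty)}x\log\frac{x+b}{1+b}\,\lambda(db),\qquad\alpha\ge0,\quad\alpha_1\in\mathbb R,\quad\lambda\ge0,\quad|\lambda|\le\kappa .
\end{equation}
Equivalently, $v=\alpha+xg$ with $\alpha\ge0$ and $g'$ a Stieltjes function of mass at most $\kappa$. The goal of this section is the following statement.

\begin{proposition}\label{flow}
Let $(t,x)\mapsto\varphi_t(x)$ be positive and real analytic near $[0,T]\times J$, with $\partial_x\varphi_t>0$. Let $t\mapsto c_t$ be smooth, positive and nonincreasing. Assume that $\partial_t\varphi_t=v_t\circ\varphi_t$ on $J$, where $v_t$ is admissible with rate $-\dot c_t/c_t$. If $X$ takes values in $J$ and $\varphi_0(X)\in\D_{c_0}(\varphi_0J)$, then $\varphi_T(X)\in\D_{c_T}(\varphi_TJ)$.
\end{proposition}

We first prove its infinitesimal version.

\begin{lemma}\label{step}
Let $\mu\in\PP(J)$, let $X$ have law $\M_c\mu$, and let $v$ be admissible with rate $\kappa$. Let $\chi_\eps$ be continuous increasing maps on $J$, and assume that, as $\eps\downarrow0$,
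\[
\chi_\eps(x)=x+\eps v(x)+O(\eps^2)\ \text{ uniformly on }J,\qquad c_\eps=c(1-\kappa\eps)+O(\eps^2).
\]
For every convex open set $\Omega\supset J$ in $\C$, there are measures $\mu_\eps\in\PP(\chi_\eps J)$ such that
\[
\sup_f\Big|\E f(\chi_\eps(X))-\int f\,d\M_{c_\eps}\mu_\eps\Big|=o(\eps),
\]
where $f$ ranges over the holomorphic functions on $\Omega$ bounded by one.
\end{lemma}

\subsection{First order variation}

Fix an ellipse $\mathcal C\subset\Omega$ around $J$, symmetric about the real axis. By Lemma \ref{cauchy} and \eqref{MKz}, Lemma \ref{step} follows if we can arrange that, uniformly on $\mathcal C$,
\begin{equation}\label{goal}
\E\,e^{-c_\eps k(z,\chi_\eps(X))}=e^{-c_\eps L_{\mu_\eps}(z)}+o(\eps).
\end{equation}
At $\eps=0$ the left-hand side equals $e^{-cL_\mu}$, which does not vanish. Since $\partial_xk=-1/(z-x)$, a Taylor expansion writes it as $\exp(-c_\eps(L_\mu+\eps\dot L))+O(\eps^2)$, with
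\[
\dot L(z)=\kappa\big(L_\mu(z)-\langle k(z,X)\rangle_z\big)-\Big\langle\frac{v(X)}{z-X}\Big\rangle_z .
\]
We look for $\mu_\eps$ as the push-forward by $\chi_\eps$ of some $\rho_\eps\in\PP(J)$. Then
\[
L_{\mu_\eps}(z)=L_{\rho_\eps}(z)-\eps\int\frac{v(x)}{z-x}\,\rho_\eps(dx)+O(\eps^2).
\]
It is therefore enough to find $\rho_\eps\in\PP(J)$ such that, uniformly on $\mathcal C$,
\begin{equation}\label{tangent}
L_{\rho_\eps}=L_\mu+\eps\,\Xi+o(\eps),\qquad\Xi(z):=\dot L(z)+\int\frac{v(x)}{z-x}\,\mu(dx).
\end{equation}
Indeed, \eqref{tangent} implies $\rho_\eps\to\mu$ weakly, and \eqref{goal} follows. Note that $\Xi$ is holomorphic outside $J$, vanishes at infinity and satisfies $\Xi(\bar z)=\overline{\Xi(z)}$.

\subsection{Measures with finite support}

Let $\mu=\sum_{i=1}^np_i\delta_{a_i}$ and take a real $z>\max J$. By Lemma \ref{tilt} and $\E w_i=p_i$, we have $\Xi=\E\,\Xi_w$, where
\begin{align*}
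\Xi_w&=\kappa\Big(\sum_iw_ik(z,a_i)-k(z,\Sigma_w(z))\Big)+\Delta_w[v],\\
\Delta_w[v]&=\sum_i\frac{w_iv(a_i)}{z-a_i}-v(\Sigma_w(z))\,G_w(z).
\end{align*}
We fix $w$, with all $w_i>0$, and drop it from $G$ and $\Sigma$. The function $G$ has one zero $\sigma_j$ in each interval $(a_j,a_{j+1})$, and $G(z)=\prod_j(z-\sigma_j)/\prod_i(z-a_i)$. Since $z-\Sigma=1/G$, this gives
\begin{equation}\label{part1}
k(z,\Sigma(z))=\sum_{i=1}^nk(z,a_i)-\sum_{j=1}^{n-1}k(z,\sigma_j).
\end{equation}
Next,
\begin{equation}\label{SG}
\Sigma(z)G(z)=zG(z)-1=\sum_i\frac{w_ia_i}{z-a_i},
\end{equation}
so $\Delta_w$ vanishes on affine functions. By \eqref{adm}, it remains to compute it on $v_b(x)=x\log(x+b)$ for $b\ge0$.

On $(a_j,\sigma_j)$ the function $G$ decreases from $+\infty$ to $0$, so $\Sigma$ goes from $a_j>0$ to $-\infty$. Hence $\Sigma+b$ has a zero $\tau_j\in(a_j,\sigma_j)$. The rational function $\Sigma+b$ has only the $n-1$ simple poles $\sigma_j$, and its value at infinity is $m+b$, where $m=\sum_iw_ia_i$. Therefore
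\[
\Sigma(z)+b=(m+b)\prod_j\frac{z-\tau_j}{z-\sigma_j}.
\]
With $E=\bigcup_j[\tau_j,\sigma_j]$, we obtain, for all real $z\notin E$,
\[
\log(\Sigma(z)+b)=\log(m+b)+\int_E\frac{dx}{z-x}.
\]
This applies in particular at $z=a_i$, where $\Sigma(a_i)=a_i$. Multiplying by \eqref{SG} and splitting $1/((z-a_i)(z-x))$ into partial fractions yields
\[
v_b(\Sigma(z))\,G(z)=\sum_i\frac{w_ia_i\log(a_i+b)}{z-a_i}+\int_E\frac{xG(x)-1}{z-x}\,dx .
\]
Thus $\Delta_w[v_b]=\int_E(xG(x)-1)\,\partial_xk(z,x)\,dx$. We integrate by parts, using $G(\sigma_j)=0$ and $G(\tau_j)=1/(\tau_j+b)$:
\begin{equation}\label{part2}
\Delta_w[v_b]=\sum_{j=1}^{n-1}\Big(\int k(z,x)\,\pi_{j,b}(dx)-k(z,\sigma_j)\Big),
\end{equation}
where
\[
\pi_{j,b}(dx):=\frac b{\tau_j+b}\,\delta_{\tau_j}(dx)+\mathbf 1_{(\tau_j,\sigma_j)}(x)\sum_i\frac{w_ia_i}{(x-a_i)^2}\,dx .
\]
The density here is $-(xG)'$, so $\pi_{j,b}$ is a probability measure on $J$. Combining \eqref{adm}, \eqref{part1} and \eqref{part2}, and averaging over $w$, we arrive at
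\begin{equation}\label{key}
\boxed{\ \Xi(z)=\int k(z,x)\,\Pi(dx)-\kappa\sum_i(1-p_i)\,k(z,a_i)\ }
\end{equation}
with
\[
\Pi:=\E\sum_{j=1}^{n-1}\Big((\kappa-|\lambda|)\,\delta_{\sigma_j}+\int\pi_{j,b}\,\lambda(db)\Big).
\]
By analytic continuation, \eqref{key} holds for all $z\notin J$. Because $|\lambda|\le\kappa$, the measure $\Pi$ is positive, and its mass is $\kappa(n-1)$. Hence
\[
\rho_\eps:=\mu+\eps\Big(\Pi-\kappa\sum_i(1-p_i)\delta_{a_i}\Big)
\]
belongs to $\PP(J)$ for small $\eps$, and it satisfies \eqref{tangent} with no error term.

\paragraph{Remark:} The function $\Xi_w$ does not depend on $c$, and $w\to p$ as $c\to\infty$. The variation at finite $c$ is thus a Dirichlet average of variations at $c=\infty$. This is why the same vector fields are admissible at every temperature.

\subsection{Measures with infinite support}

Let $\mathcal B$ be the real Banach space of continuous functions $h$ on $\mathcal C$ with $h(\bar z)=\overline{h(z)}$. We claim that $\Xi$ lies in the closure of the convex cone
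\[
\mathcal K=\{r(L_\rho-L_\mu):\ r\ge0,\ \rho\in\PP(J)\}.
\]
If not, the Hahn-Banach theorem gives a continuous linear form $\ell$ which is nonnegative on $\mathcal K$ and has $\ell(\Xi)<0$. The function $F(x)=\ell(k(\cdot,x))$ is real analytic near $J$. Taking $\rho=\delta_x$ shows that $F\ge\int F\,d\mu$ on $J$, so $F$ is constant on the support of $\mu$. This support is infinite and compact, so $F$ is constant on $J$.

Differentiating at $x_0$, we find that $\ell$ vanishes on $(z-x_0)^{-n}$ for all $n\ge1$. By Runge's theorem, applied to the closed exterior of $\mathcal C$ in the Riemann sphere, $\Xi$ is a uniform limit of polynomials in $(z-x_0)^{-1}$. Since $\Xi$ is symmetric and vanishes at infinity, these can be taken real and without constant term. Hence $\ell(\Xi)=0$, a contradiction.

Given $\eta>0$, we can therefore choose $r$ and $\rho$ with $\|\Xi-r(L_\rho-L_\mu)\|\le\eta$. For $\eps r\le1$, the probability measure $(1-\eps r)\mu+\eps r\rho$ satisfies \eqref{tangent} with an error at most $\eps\eta$. As $\eta$ is arbitrary, the smallest possible error is $o(\eps)$. This completes the proof of Lemma \ref{step}. \qed

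\subsection{From small to finite times}

\begin{proof}[Proof of Proposition \ref{flow}]
Let $R=2\max J$. The distance
\[
\operatorname{dist}(\nu,\nu')=\sup_{n\ge1}R^{-n}\Big|\int x^n\,d(\nu-\nu')\Big|
\]
metrizes weak convergence on $\PP(J)$. For $\rho\in\PP(J)$, set
\[
\Phi(t,\rho):=(\varphi_t^{-1})_*\,\M_{c_t}\big((\varphi_t)_*\rho\big)\in\PP(J).
\]
This map is continuous on the compact set $[0,T]\times\PP(J)$. If $\nu$ is the law of $X$, the function
\[
u(t):=\min_{\rho\in\PP(J)}\operatorname{dist}(\nu,\Phi(t,\rho))
\]
is therefore continuous, and $u(0)=0$. We must show that $u(T)=0$.

Fix $t<T$ and a minimizer $\rho$. By joint analyticity, there is a convex complex neighbourhood $\Omega$ of $\varphi_tJ$ on which $\varphi_{t+\eps}^{-1}$ is holomorphic and bounded by $R$ for all small $\eps$. Apply Lemma \ref{step} on the interval $\varphi_tJ$, with $\mu=(\varphi_t)_*\rho$, $\chi_\eps=\varphi_{t+\eps}\circ\varphi_t^{-1}$ and the test functions $(\varphi_{t+\eps}^{-1}/R)^n$. It gives $\rho'_\eps\in\PP(J)$ such that
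\[
\operatorname{dist}\big(\Phi(t,\rho),\Phi(t+\eps,\rho'_\eps)\big)=o(\eps).
\]
Hence $u(t+\eps)\le u(t)+o(\eps)$. A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing, so $u(T)=0$.
\end{proof}

\paragraph{Remark:} Taking $\varphi_t(x)=x$ and using Lemma \ref{basic}(a,b), we recover the inclusion
\begin{equation}\label{nested}
\D_c\subset\D_{c'}\qquad(0<c'\le c),
\end{equation}
which underlies the third line of Table \ref{tab}. It is the analogue of the classical inclusion between classes of prestarlike functions, see \cite{RSS}.

\section{Nonlinear functions and $c$-powers}\label{sec4}

\subsection{Products of powers}

Consider first
\begin{equation}\label{prod}
\varphi(x)=\prod_{j=0}^r(x+b_j)^{q_j},\qquad0=b_0<b_1<\dots<b_r,\quad q_0\ge1,\quad q_j\ge0,\quad d=\sum_jq_j .
\end{equation}

\begin{lemma}\label{inverse}
The inverse $\psi$ of $\varphi$ is Pick across $(0,\infty)$.
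\end{lemma}

\begin{proof}
Let $\Lambda(z)=\sum_jq_j\log(z+b_j)$. On $\C^+$ we have $\im\Lambda'<0$. Every difference quotient of $\Lambda$ is an average of $\Lambda'$, so $\Lambda$ is injective there.

Fix $\theta\in(0,\pi)$. For $\eta>0$, the function $u\mapsto\im\Lambda(u+\ii\eta)$ decreases strictly from $\pi d$ to $0$. It equals $\theta$ at a single point $u(\eta)$, which is continuous in $\eta$. As $\eta\to0$, this function tends to $0$ for $u>0$, and has lower limit at least $\pi q_0\ge\pi$ for $u<0$. Hence $u(\eta)\to0$ and $\re\Lambda(u(\eta)+\ii\eta)\to-\infty$. As $\eta\to\infty$, the real part is at least $d\log\eta$, which tends to $+\infty$.

It follows that $\Lambda(\C^+)$ contains the strip $\{0<\im<\pi\}$, so $\Lambda^{-1}\circ\log$ is a Pick function. Since $\psi'>0$, the local holomorphic extension of $\psi$ near a point of $(0,\infty)$ sends nearby points of $\C^+$ into $\C^+$. By injectivity, it agrees there with $\Lambda^{-1}\circ\log$.
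\end{proof}

Now let the last exponent $q_r$ increase at unit speed. The corresponding vector field is $v(y)=y\,\tilde g(y)$, with $\tilde g(y)=\log(\psi(y)+b_r)$. A direct computation gives
\[
y\,\tilde g'(y)=\frac1{\Theta(\psi(y))},\qquad\Theta(x)=\sum_jq_j\frac{x+b_r}{x+b_j}=d+\sum_j\frac{q_j(b_r-b_j)}{x+b_j}.
\]
Because $b_r$ is the largest of the $b_j$, the function $1/\Theta$ is positive and Pick across $(0,\infty)$. By Lemma \ref{inverse}, so is $y\,\tilde g'(y)$, and it tends to $1/d$ at infinity. Thus $\tilde g'$ is a Stieltjes function of mass $1/d$, and $v$ is admissible with rate $1/d$. Since $\dot d=1$, this rate is exactly $-\dot c_t/c_t$ for $c_t=c/d$.

Start from the identity, raise the exponent of $x$ from $1$ to $q_0$, and then raise those of $x+b_1,\dots,x+b_r$ from $0$ to their final values, in this order. Proposition \ref{flow} applies at each stage. For every $\varphi$ of the form \eqref{prod}, we obtain
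\begin{equation}\label{main}
\boxed{\ X\in\D_c(J)\ \Longrightarrow\ \varphi(X)\in\D_{c/d}(\varphi J)\ }
\end{equation}

\subsection{The general case and optimality of the parameter}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{basic}(a,b), the implication \eqref{main} extends to give $\varphi(X)\in\D_{c/d}$ for every positive $X\in\D_c$. By Lemma \ref{basic}(c), the maps \eqref{prod} then preserve positive GGCs.

A general $\varphi=xe^g$ is a pointwise limit of constant multiples of maps \eqref{prod} of degree at most $d$, by the approximation of Stieltjes functions in Section \ref{sec2}. Since $\D_{c'}$ and the class of GGCs are weakly closed, this proves (b). Together with \eqref{nested}, it also proves the ``if'' part of (a).

For the ``only if'' part, suppose that $\varphi$ maps the positive elements of $\D_c$ into $\D_{c'}$. Since $xg'(x)\to d-1$, we have $\varphi(Rx)/\varphi(R)\to x^d$ as $R\to\infty$. By scaling and closedness, $X^d\in\D_{c'}$ for every $X\in\D_c$.

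Take for $X$ a beta variable with parameters $(cp,c(1-p))$, which is the MKT of $(1-p)\delta_0+p\delta_1$. Write $\M_{c'}\rho$ for the law of $Y=X^d$. The function $\E(1+sY)^{-c'}$ is analytic and positive for $s>-1$. Stieltjes inversion, applied to its logarithmic derivative, shows that $\rho$ is supported in $[0,1]$.

As $s\to\infty$, we have
\[
\frac1{\log s}\int\log(1+sa)\,\rho(da)\to1-\rho\{0\},\qquad\E(1+sY)^{-c'}\ge2^{-c'}\,\mathbb P(Y\le1/s)\ge Cs^{-cp/d}
\]
for some $C>0$. By \eqref{MK}, this gives $c'(1-\rho\{0\})\le cp/d$. The same argument for $1-Y$ gives $c'(1-\rho\{1\})\le c(1-p)$. Since $\rho\{0\}+\rho\{1\}\le1$, adding the two inequalities yields $c'\le cp/d+c(1-p)$. Letting $p\to1$ gives $c'\le c/d$.
\end{proof}

\subsection{$c$-powers and their limits}

For $\mu\in\PP(J)$ and $q\ge1$, define the \emph{$c$-power} $T_q^{(c)}\mu$ by
\[
X\sim\M_c\mu\quad\Longrightarrow\quad X^q\sim\M_{c/q}\big(T_q^{(c)}\mu\big).
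\]
By \eqref{main}, it is a probability measure on $\{x^q:x\in J\}$. By construction, $T_{q'}^{(c/q)}T_q^{(c)}=T_{qq'}^{(c)}$.

Recall that the $S$-transform of $\rho\in\PP(J)$, which determines $\rho$, is given for $0<u<1$ by
\begin{equation}\label{Str}
\mathcal S_\rho(-u)=\frac{(1-u)s}{u},\qquad\text{where}\quad\int\frac{sa}{1+sa}\,\rho(da)=u .
\end{equation}

\begin{proposition}
Let $\mu\in\PP(J)$ and $q\ge1$. As $c\to0$, $T_q^{(c)}\mu$ converges weakly to the push-forward of $\mu$ by $x^q$. As $c\to\infty$, it converges weakly to a probability measure with $S$-transform $\mathcal S_\mu^q$, that is, to $\mu^{\boxtimes q}$.
\end{proposition}

\begin{proof}
The first limit follows from compactness and the continuity of the MKT at $c=0$.

For the second, let $\rho_c\to\rho$ be probability measures on a fixed compact interval of $(0,\infty)$, and let $Y_c\sim\M_c\rho_c$. Integrating \eqref{MK} against $s^{cu-1}$, for $0<u<1$, gives
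\[
B(cu,c-cu)\,\E\,Y_c^{-cu}=\int_0^\infty\exp\Big(c\Big[u\log s-\int\log(1+sa)\,\rho_c(da)\Big]\Big)\frac{ds}s ,
\]
where $B$ is the beta function. The bracket converges locally uniformly in $s$, and is at most $C-\min(u,1-u)|\log s|$. By Laplace's method, $c^{-1}\log\E\,Y_c^{-cu}$ converges as $c\to\infty$ to
\[
H_\rho(u):=\max_{s>0}\Big[u\log s-\int\log(1+sa)\,\rho(da)\Big]-u\log u-(1-u)\log(1-u).
\]
By \eqref{Str}, $H_\rho'(u)=\log\mathcal S_\rho(-u)$. Now let $\rho$ be a limit point of $T_q^{(c)}\mu$. The identity $(X^q)^{-(c/q)u}=X^{-cu}$ gives $H_\rho=qH_\mu$, hence $\mathcal S_\rho=\mathcal S_\mu^q$.
\end{proof}

The existence of $\mu^{\boxtimes q}$ was not assumed in this proof. For $\mu\in\PP(J)$, the existence theorem of \cite{BB} is therefore a limiting case of Theorem \ref{thm1}.

\subsection{Examples}

\paragraph{Polynomials with nonpositive zeros:} Let $P$ have degree $d\ge1$, a positive leading coefficient, and all its zeros in $(-\infty,0]$. Translating $X$ by the smallest modulus of a zero reduces $P$ to a multiple of \eqref{prod}. Hence $P$ maps $\D_c$ into $\D_{c/d}$ and preserves GGCs.

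\paragraph{Functions of infinite degree:} If $X$ is a GGC, so are $X\exp(X^\theta)$ for $0<\theta\le1$, $X\cosh\sqrt X$ and $\sinh^2\sqrt X$. For the first, $x^{\theta-1}$ is a Stieltjes function; for the others, use the product formulas for $\cosh$ and $\sinh$. In particular, these variables are infinitely divisible when $X$ is a positive quadratic form in centered Gaussian variables.

\section{Flows preserving generalized gamma convolutions}\label{sec5}

The converse rests on the following statement. Its proof takes a large deviation limit to produce Pick functions, and then differentiates them at the identity, in the manner of Loewner.

\begin{proposition}\label{conv}
For $t>0$, let $\varphi_t:(0,\infty)\to(0,\infty)$ be $C^1$ maps with $\varphi_t'>0$. Let $v\in C^1(0,\infty)$, and assume that for each $x>0$, as $t\downarrow0$,
\[
\varphi_t(x)=x+tv(x)+o(t),\qquad\varphi_t'(x)=1+tv'(x)+o(t).
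\]
If $\varphi_t(X)$ is a GGC for every $t$ and every gamma variable $X$, then $v=\alpha+xg$, where $\alpha\ge0$ and $g'$ is a Stieltjes function.
\end{proposition}

\subsection{Gamma variables with large shape}

We first show that for every $t>0$ and $\theta\ge0$ there is a Stieltjes function $y_{t,\theta}$ such that
\begin{equation}\label{yid}
y_{t,\theta}\Big(\frac{1/x-\theta}{\varphi_t'(x)}\Big)=\varphi_t(x),\qquad0<x<1/\theta,
\end{equation}
where $1/0=\infty$.

Let $\theta>0$, and put $H_s(x)=s\varphi_t(x)+\theta x-\log x$ and $\Psi(s)=\min_xH_s(x)$. For $X_n=\gamma_n/(n\theta)$, Laplace's method gives
\[
-\frac1n\log\E\,e^{-ns\varphi_t(X_n)}=-\frac1n\log\frac{\int_0^\infty e^{-nH_s(x)}\,dx/x}{\int_0^\infty e^{-nH_0(x)}\,dx/x}\longrightarrow\Psi(s)-\Psi(0).
\]
By \eqref{GGC}, the functions on the left are concave with Stieltjes derivatives. Concavity bounds these derivatives at each $s>0$, so $y:=\Psi'$ exists and is a Stieltjes function.

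If $x_s$ minimizes $H_s$, then $\varphi_t(x_s)$ is a supergradient of $\Psi$ at $s$, so $\varphi_t(x_s)=y(s)$. Thus $x_s$ is unique, continuous and nonincreasing in $s$. It satisfies $s\varphi_t'(x_s)=1/x_s-\theta$, which forces $x_s\to1/\theta$ as $s\to0$ and $x_s\to0$ as $s\to\infty$. This proves \eqref{yid} for $\theta>0$.

As $\theta\to0$, the identity \eqref{yid} at $x=1$ and monotonicity bound the functions $y_{t,\theta}$ at a fixed point. Any limit point satisfies \eqref{yid} with $\theta=0$.

Now fix $\theta\ge0$ and let $t\to0$. In the same way, \eqref{yid} and normality show that $y_{t,\theta}(s)\to1/(s+\theta)$, locally uniformly and with derivatives. The function
\[
\omega_{t,\theta}(x):=y_{t,\theta}(1/x-\theta)
\]
is Pick across $(0,1/\theta)$. The mean value theorem applied to \eqref{yid} gives
\begin{equation}\label{gen}
\lim_{t\downarrow0}\frac{\omega_{t,\theta}(x)-x}t=h_\theta(x):=v(x)-xv'(x)+\theta x^2v'(x),\qquad0<x<1/\theta .
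\end{equation}

\subsection{Analytic continuation of the vector field}

We use \eqref{gen} with $\theta=0$. It is immediate from \eqref{St} that if $S$ is a Stieltjes function, then so are $S(1/x)/x$ and $(S(x)-S(1))/(1-x)$. Apply these two operations in turn to $y_{t,0}$, divide by $t$ and let $t\to0$. The limit is a Stieltjes function, so for $x\ne1$,
\[
\frac{h_0(x)/x-h_0(1)}{1-x}=\frac\alpha x+A+\int_{(0,\infty)}\frac{\rho(db)}{x+b},
\]
with $\alpha,A\ge0$ and a positive measure $\rho$ such that $\int\rho(db)/(1+b)<\infty$.

Set $g=(v-\alpha)/x$. Since $(v/x)'=-h_0/x^2$, we obtain, with $B=\alpha-A-h_0(1)$,
\begin{equation}\label{gprime}
g'(x)=A+\frac Bx+\int_{(0,\infty)}\Big(\frac{1+b}{x+b}-\frac1x\Big)\frac{\rho(db)}b .
\end{equation}
In particular $g$ and $v$ extend holomorphically to $\C\setminus(-\infty,0]$. They grow at most polynomially in $1/\im z$ near the negative axis, so they have distributional boundary values there. For $z\in\C^+$,
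\[
\im g(z)=A\im z+B\arg z+\int\frac{(1+b)\arg(z+b)-\arg z}b\,\rho(db).
\]
Near a compact subset of $(-\infty,0)$, the integrand is bounded by $C/(1+b)$. By dominated convergence, the boundary value is
\begin{equation}\label{bv}
\im v(-r+\ii0)=-\pi rW(r),\qquad W(r):=B+\rho((0,r))-\int_{(r,\infty)}\frac{\rho(db)}b,\qquad r>0 .
\end{equation}

\subsection{Sign of the boundary values}

We now use \eqref{gen} with $\theta>0$. Fix distinct points $x_1,x_2\in(0,1/\theta)$. If $\omega$ is Pick across this interval and $N$ is the measure in its Nevanlinna representation, its second divided difference is
\[
\omega[z,x_1,x_2]=\int\frac{N(d\xi)}{(\xi-z)(\xi-x_1)(\xi-x_2)} .
\]
This is again Pick across the interval, because $(\xi-x_1)(\xi-x_2)>0$ on the support of $N$.

By \eqref{gen}, $t^{-1}\omega_{t,\theta}[x,x_1,x_2]$ converges to $h_\theta[x,x_1,x_2]$ on any subinterval avoiding $x_1$ and $x_2$. The limit is therefore a Pick function. So $h_\theta(z)$ is the sum of a real affine function and of $(z-x_1)(z-x_2)$ times a Pick function. It follows that, as distributions on $(-\infty,0)$,
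\[
\im h_0(x+\ii0)+\theta x^2\im v'(x+\ii0)\ge0 .
\]
Letting $\theta\to\infty$ gives $\im v'(x+\ii0)\ge0$. By \eqref{bv}, $rW(r)$ agrees almost everywhere with a nondecreasing function. By dominated convergence it tends to $0$ as $r\to0$. Hence $W\ge0$ almost everywhere, and letting $r\to0$ gives $\int\rho(db)/b\le B$.

We can thus rewrite \eqref{gprime} as
\[
g'(x)=A+\frac{B-\int\rho(db)/b}{x}+\int\frac{1+b}b\,\frac{\rho(db)}{x+b},
\]
which is a Stieltjes function. This proves Proposition \ref{conv}. \qed

\subsection{The classification}

\begin{proof}[Proof of Theorem \ref{thm2}]
Clearly (i) implies (ii). The flow of a $C^1$ vector field satisfies the expansions in Proposition \ref{conv}, so (ii) implies (iii).

Assume (iii), first with $\kappa=|g'|<\infty$. In the variable $u=\log x$, the equation reads $\dot u=\alpha e^{-u}+g(e^u)$, with $\alpha\ge0$ and $|g(e^u)|\le C+\kappa|u|$. So the flow automatically exists for all $t\ge0$, and it is jointly analytic. Proposition \ref{flow} with $c_t=ce^{-\kappa t}$, followed by Lemma \ref{basic}(a,b), proves the last assertion of the theorem. Lemma \ref{basic}(c) then gives (i).

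If $|g'|=\infty$, approximate $g'$ locally uniformly by Stieltjes functions of finite mass, keeping $\alpha$ and $g(1)$ fixed. The vector fields converge locally in $C^1$, so their flows converge pointwise to $\varphi_t$. Since the class of GGCs is weakly closed, (i) follows.
\end{proof}

\paragraph{Remark:} The hypothesis of Theorem \ref{thm1} is also necessary, in the following sense. Let $g$ be $C^1$ and nondecreasing on $(0,\infty)$. Then $Xe^{tg(X)}$ is a GGC for all $t>0$ and all gamma variables $X$ if and only if $g'$ is a Stieltjes function. Sufficiency is Theorem \ref{thm1}(b). For necessity, Proposition \ref{conv} gives $g'=-\alpha/x^2+S$ with $S$ Stieltjes. Since $x^2S(x)\to0$ as $x\to0$ and $g'\ge0$, we must have $\alpha=0$.

\section{Conclusion and open questions}

We have shown that the maps $xe^{g(x)}$, with $g'$ a Stieltjes function of finite mass, act on Markov-Krein transforms of measures on the half-line, at the exact cost of dividing $c$ by the degree. Two different limits $c\to\infty$ give the free multiplicative convolution powers and the stability of generalized gamma convolutions. Several questions remain open.
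\begin{itemize}
\item Theorem \ref{thm2} classifies flows. We do not know a description of all the individual maps that preserve GGCs.
\item Sums, products and polynomials with nonpositive zeros are all real stable polynomials with nonnegative coefficients. Does every such polynomial, in any number of variables, map independent GGCs to a GGC?
\item The value $c=-N$ corresponds to finite free probability \cite{MP}. For $N=qn$ with $q$ an integer, Theorem \ref{thm1} suggests that
\[
\sum_{k=0}^n(-1)^k\binom nk\binom N{qk}^{-1}e_{qk}(a_1,\dots,a_N)\,x^{n-k}
\]
has only real zeros when all $a_i\ge0$, where the $e_j$ are the elementary symmetric polynomials. Our argument lowers $c$ continuously and does not apply to this case.
\end{itemize}

\end{document}
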